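Claude

*Autonomous unpublished manuscript*

Brief Paper

# Exact Representation of Continuous Functions by General Fuzzy Systems through the Choice of Fuzzy OR

**Key Words**—Approximation theory; fuzzy systems; Kolmogorov superposition; T-conorms; T-norms.

**Abstract**—We show that every continuous function of $r$ variables on a compact domain is exactly the output of a general fuzzy system in which only $16r+8$ rules have nonzero output. The input fuzzy sets are convex and equally spaced, the centroid defuzzifier may be used, and the input scalars map the domain into the central part of the universes of discourse. Apart from the output scale, the only component that depends on the function is the OR. It is a continuous, generally nonsmooth, T-conorm. For $r\ge2$ this is possible with every continuous AND except Zadeh's minimum, with which some Hölder functions cannot be represented by any OR and any number of rules. We also characterize the families of functions that one fixed continuous logic can represent. The Hölder functions form such a family, and the continuous functions do not. Two examples give exact designs in closed form.

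## 1. *Introduction*

A FUZZY SYSTEM with enough rules comes arbitrarily close to any continuous function on a compact domain. This was shown for particular configurations by Buckley (1992), Kosko (1992) and Wang (1992). Ying (1994) proved it for general fuzzy systems, in which the AND is any T-norm and rules sharing an output fuzzy set are merged by any T-conorm. He also gave a sufficient number of rules. That number tends to infinity as the error tends to zero, and he concluded (his Proposition 3.6) that exact equality is not always attainable. A sufficient condition, however, cannot establish this. Moreover, his condition is the same for all ANDs and ORs, so it does not show what a well chosen logic can do.

Later work supports the negative view for other classes of systems. Moser (1999) proved that multi-input Sugeno controllers with a bounded number of rules are nowhere dense; see also Klement *et al.* (1999). On the positive side, Kolmogorov's superposition theorem has been applied to fuzzy logic with the help of additional components. Nguyen *et al.* (1996) obtained exact normal forms that use general unary operations (hedges). Kolodyazhniy and Bodyanskiy (2004) and Shiraishi *et al.* (2026) used two layers of rule bases to build approximators. A general fuzzy system has one layer of rules, convex fuzzy sets and monotone connectives, so it has no evident place for Kolmogorov's oscillating outer functions. We know of no theorem that represents all continuous functions by such systems.

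Three questions therefore arise. (1) Is every continuous function exactly the output of a general fuzzy system with continuous logic, and with how many rules? (2) For which ANDs is this true? (3) What can be represented when the logic is fixed in advance?

We answer these questions, counting the input scalars among the design parameters. The mechanism is as follows. If two rules have the same output, and one firing strength rises as the other falls, then their OR can oscillate. It can reproduce a monotone transform of any function of bounded variation. By a theorem going back to Bary (1930), two such transforms add up to any continuous function of one variable. The ANDs then supply Kolmogorov's inner sums, and the OR supplies his outer functions.

Section 2 defines the systems. Section 3 proves the representation theorem, shows that Zadeh AND is the only exception, and treats fixed logic. Section 4 gives two designs, and Section 5 concludes.

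## 2. *Components of general fuzzy systems*

We use the components of Ying (1994). Let $I=[-1,1]$, and let $\|\cdot\|$ be the maximum norm. The unscaled input is $\underline z=(z_1,\dots,z_r)\in I^r$. Any other compact domain reduces to this one by a change of units and Tietze's extension theorem. The scaled inputs are $x_i=a_iz_i$, where $0<a_i\le1$.

Each input has $2n+1$ fuzzy sets $A_{i,j}$, $|j|\le n$, with membership functions $\mu_i(nx_i-j)$. The function $\mu_i:\mathbb R\to[0,1]$ is continuous, equals one at zero, is nondecreasing on $(-\infty,0]$ and is nonincreasing on $[0,\infty)$.

For every $\underline p\in\{-n,\dots,n\}^r$ there is a rule

$$\text{IF }x_1\text{ is }A_{1,p_1}\text{ AND}\cdots\text{AND }x_r\text{ is }A_{r,p_r}\text{ THEN the output is }U_{f(\underline p)}.$$

The rule table $f$ is integer valued, $M=\max|f|\ge1$, and $U_m$ is the singleton at $mH/M$, where $H>0$. With a T-norm $T$, the strength of rule $\underline p$ is

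$$\sigma_{\underline p}=T\big(\mu_1(nx_1-p_1),\dots,\mu_r(nx_r-p_r)\big).$$

The membership $W_m$ of $U_m$ is obtained by applying a T-conorm $S$ to the strengths of all rules with $f(\underline p)=m$. It is zero if there are none. The generalized defuzzifier gives

$$F(\underline z)=\frac HM\,\frac{\sum_m mW_m^\alpha}{\sum_m W_m^\alpha}.\tag{1}$$

We assume $\alpha>0$ throughout; $\alpha=1$ is the centroid defuzzifier. The system *represents* $G$ if the denominator is positive and $F=G$ at every point of $I^r$.

A *generator* is an increasing homeomorphism $s:[0,1]\to[0,\infty]$. A T-conorm is *strict* if $S(u,v)=s^{-1}(s(u)+s(v))$ for a generator $s$. Strict T-conorms are continuous; $u+v-uv$ is an example.

We need three published results.

**(K)** (Kolmogorov, 1957; Lorentz, 1966.) There are continuous strictly increasing functions $\varphi_{q,i}:I\to[-1/r,1/r]$ such that every continuous $G$ on $I^r$ can be written as

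$$G(\underline z)=\sum_{q=1}^{2r+1}g_q(y_q),\qquad y_q:=\sum_{i=1}^r\varphi_{q,i}(z_i),\tag{2}$$

with $g_q$ continuous on $I$. By the open mapping theorem we may require $\|g_q\|\le K\|G\|$, with $K$ independent of $G$.

**(T)** (Ordinal sum theorem; Klement *et al.*, 2000.) If $T$ is a continuous T-norm other than the minimum, there are $0\le b<b'\le1$ and a continuous strictly decreasing $t:[b,b']\to[0,\infty]$, with $t(b')=0$, such that

$$T(u,v)=t^{-1}\big(\min\{t(u)+t(v),t(b)\}\big),\qquad u,v\in[b,b'].$$

**(S)** (Nguyen *et al.*, 1998.) Every continuous T-conorm is a uniform limit of strict T-conorms.

## 3. *Conditions for exact representation*

Call a continuous function on $I$ *almost finite-to-one* if it takes Lebesgue almost every value only finitely many times. The first two lemmas are in substance due to Bary (1930). We prove them in the form needed here.

***Lemma* 3.1.** Every continuous $g$ on $I$ is the sum of two almost finite-to-one functions, each of norm at most $\|g\|+5$.

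*Proof.* Let $\delta_k=2^{-k^2}$. We construct continuous piecewise linear functions $\psi_k$ and finite families $\mathcal R_k$ of disjoint closed intervals, called ramps, such that:

(a) Outside its ramps, $\psi_k$ takes values in $\delta_k\mathbb Z$. On each ramp it runs linearly between two consecutive multiples of $\delta_k$.

(b) Each ramp of $\mathcal R_k$ has length at most $\delta_k$ and meets at most one ramp of $\mathcal R_{k-1}$. The oscillation of $g$ on it is at most $\delta_{k+2}$.

Start with $\psi_0=0$ and $\mathcal R_{-1}=\mathcal R_0=\emptyset$, and suppose that stage $k$ is complete. By (b), the oscillation of $g$ on each connected component of the union of the ramps in $\mathcal R_{k-1}\cup\mathcal R_k$ is at most $\delta_{k+1}+2\delta_{k+2}\le2\delta_{k+1}$. Hence there is a continuous piecewise linear $P_k$, constant on each component, with $\|P_k-g\|\le4\delta_{k+1}$.

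Strictly between each two consecutive multiples of $\delta_{k+1}$, choose a closed interval containing no value taken by $P_k-\psi_k$ at a break point or an end point. Let $\lambda_k$ be the continuous nondecreasing function that fixes the multiples of $\delta_{k+1}$, is linear on the chosen intervals, and is constant between them. Put

$$\psi_{k+1}=\lambda_k\circ(P_k-\psi_k).$$

Let $\mathcal R_{k+1}$ consist of the components of the preimages of the chosen intervals under $P_k-\psi_k$. Then (a) holds, and (b) holds if these intervals are short enough.

Since $P_k$ and $P_{k+1}$ are constant on each ramp of $\mathcal R_k$, both $\psi_{k+1}$ and $\psi_{k+2}$ are monotone there. Also,

$$\|\psi_k+\psi_{k+1}-g\|\le5\delta_{k+1},\qquad \|\psi_{k+2}-\psi_k\|\le5\delta_{k+1}+5\delta_{k+2}.$$

The even and odd subsequences therefore converge uniformly, and their limits add up to $g$. If $h$ is the limit with the parity of $k$, then

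$$\|\psi_{k+2}-\psi_k\|\le10\delta_{k+1},\qquad\|h-\psi_k\|\le10\delta_{k+1}.\tag{3}$$

Taking $k=0$ gives the norm bounds.

Because $\sum\delta_{k+1}/\delta_k<\infty$, the Borel–Cantelli lemma shows that almost every $y$ satisfies $\operatorname{dist}(y,\delta_k\mathbb Z)>10\delta_{k+1}$ for all large $k$. Fix such a $y$ and a large $k$. The equation $\psi_k=y$ has a finite number $N_k$ of solutions, one in each of $N_k$ ramps. By (3), all solutions of $h=y$ and of $\psi_{k+2}=y$ lie in these ramps.

On each such ramp $\psi_{k+2}$ is monotone and takes the value $y$ finitely often, hence at most once. Thus $N_{k+2}\le N_k$. So $h^{-1}(y)$ is covered by a bounded number of arbitrarily short intervals, and is finite. ■

***Lemma* 3.2.** If $w$ is almost finite-to-one, there are continuous strictly increasing functions $\chi$ on $\mathbb R$ and $P,Q$ on $I$ with $\chi\circ w=P-Q$.

*Proof.* Let $N(y)$ be the number of solutions of $w=y$. This is Banach's indicatrix, which is measurable. Put

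$$\chi(y)=\int_0^y\frac{d\xi}{1+N(\xi)}.$$

The integrand is positive almost everywhere, so $\chi$ is strictly increasing. For a partition $(z_l)$ of $I$, a value $y$ lies strictly between $w(z_l)$ and $w(z_{l+1})$ for at most $N(y)$ indices $l$. Hence the variation of $\chi\circ w$ is at most $\int_{w(I)}N/(1+N)<\infty$. Take its Jordan decomposition and add the identity function to both parts. ■

The next lemma places finitely many such functions inside one OR.

***Lemma* 3.3.** Let $S_0$ be a strict T-conorm with generator $s_0$, and let $\bar w_j=S_0(\bar u_j,\bar v_j)$ for $j=1,\dots,n$. Suppose that the closed $\delta$-neighborhoods of the $3n$ numbers $\bar u_j,\bar v_j,\bar w_j$ are disjoint subsets of $(0,1)$. Let $u_j,v_j,w_j$ be continuous functions on $I$ that stay within $\delta/2$ of $\bar u_j,\bar v_j,\bar w_j$, respectively. Suppose that $u_j$ is strictly increasing, $v_j$ is strictly decreasing, and $w_j$ is almost finite-to-one.

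Then there is a strict T-conorm $S$, whose generator equals $s_0$ outside these neighborhoods, such that

$$S(u_j(y),v_j(y))=w_j(y),\qquad y\in I,\quad j=1,\dots,n.$$

*Proof.* By Lemma 3.2, write $\chi_j\circ w_j=P_j-Q_j$. For $\tau>0$ define

$$\begin{aligned}
s(u_j(y))&=s_0(\bar u_j)+\tau P_j(y),\\
s(v_j(y))&=s_0(\bar v_j)-\tau Q_j(y),\\
s(w)&=s_0(\bar w_j)+\tau\chi_j(w),\qquad |w-\bar w_j|\le\delta/2.
\end{aligned}$$

Each line defines a continuous strictly increasing function on a closed interval inside one neighborhood. For small $\tau$, its values lie strictly between those of $s_0$ at the ends of that neighborhood. Put $s=s_0$ outside the neighborhoods and interpolate linearly in the remaining gaps. Then $s$ is a generator, and $s(u_j(y))+s(v_j(y))=s(w_j(y))$. ■

Here $\pi=s_0^{-1}\circ s$ moves no point by more than $2\delta$, and $S(u,v)=\pi^{-1}(S_0(\pi(u),\pi(v)))$. Hence $\|S-S_0\|\to0$ as $\delta\to0$, uniformly in the functions $u_j,v_j,w_j$.

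We can now answer question (1).

***Theorem* 3.4** (*exact representation theorem*). Let $T$ be a continuous T-norm, other than the minimum if $r\ge2$. Let $S_0$ be a continuous T-conorm, and let $\alpha,\varepsilon>0$. Put

$$n=8r+4,\qquad M=4r+2,\qquad a_i=\frac1{4n}.$$

There are input fuzzy sets, a number $H$, and a rule table with only $16r+8$ nonzero entries that have the following property. For every continuous $G$ on $I^r$ with $\|G\|\le1$, there is a strict T-conorm $S$ with $\|S-S_0\|<\varepsilon$ for which the system represents $G$.

*Proof.* By (S) we may assume that $S_0$ is strict, with generator $s_0$. Take $b,b',t$ from (T). If $r=1$, no AND is evaluated and we take $t=-\log$ on $[0,1]$.

(1) *Levels.* Choose $b<\bar v<\bar u<b'$, and put $\bar w=S_0(\bar u,\bar v)$, so that $\bar u<\bar w<1$. For a small $\theta>0$ and $k=1,\dots,M$, define

$$\bar w_{2k-1}^\alpha=\bar w^\alpha-2k\theta,\qquad \bar w_{2k}^\alpha=\bar w^\alpha-2k\theta-\frac\theta k.\tag{4}$$

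For $j=1,\dots,n$, define $\bar u_j$ and $\bar v_j$ by

$$s_0(\bar u_j)-s_0(\bar u)=s_0(\bar v_j)-s_0(\bar v)=\tfrac12\big(s_0(\bar w_j)-s_0(\bar w)\big).$$

Then $S_0(\bar u_j,\bar v_j)=\bar w_j$ and $\bar u_1<b'$. For small $\theta$,

$$1>\bar w_1>\dots>\bar w_n>\bar u_1>\dots>\bar u_n>\bar v_1>\dots>\bar v_n>b.$$

Fix $\delta$ so small that the neighborhoods in Lemma 3.3 are disjoint subsets of $(0,1)$ and that the lemma gives $\|S-S_0\|<\varepsilon$.

(2) *Input fuzzy sets.* Note that $nx_i=z_i/4$. Put $\mu_i=1$ on $[-\frac14,\frac14]$ and $\mu_i=0$ outside $(-n-1,n+1)$. For $z\in I$, $j=1,\dots,n$ and $q=\lceil j/4\rceil$, put

$$\begin{aligned}
\mu_i(z/4-j)&=t^{-1}\big(t(\bar u_j)/r-\eta\varphi_{q,i}(z)\big),\\
\mu_i(z/4+j)&=t^{-1}\big(t(\bar v_j)/r+\eta\varphi_{q,i}(z)\big),
\end{aligned}\tag{5}$$

and interpolate linearly in the gaps. The first expression increases with $z$ and the second decreases. As $\eta\to0$, each tends uniformly to a constant in $(0,1)$ that decreases strictly with $j$. So $\mu_i$ has the shape required in Section 2 when $\eta>0$ is small.

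Take $\eta$ also so small that the functions

$$u_j(y):=t^{-1}(t(\bar u_j)-\eta y),\qquad v_j(y):=t^{-1}(t(\bar v_j)+\eta y)$$

are defined on $I$ and stay within $\delta/2$ of $\bar u_j$ and $\bar v_j$. By (T) and (5), the rules $(j,\dots,j)$ and $(-j,\dots,-j)$ have strengths $u_j(y_q)$ and $v_j(y_q)$.

(3) *Rules.* Give both of these rules the output $m_j$, where

$$m_{2k-1}=(-1)^kk,\qquad m_{2k}=-(-1)^kk.$$

The $m_j$ are distinct. Give all other rules the output zero. The rule $(0,\dots,0)$ has strength one throughout $I^r$, so $W_0=1$ for every T-conorm.

Choose $\kappa>0$ so small that $(\bar w_j^\alpha+e)^{1/\alpha}$ is defined and within $\delta/2$ of $\bar w_j$ for all $j$ and all $|e|\le\kappa(K+5)$. Put

$$D=1+\sum_{j=1}^n\bar w_j^\alpha,\qquad H=MD/\kappa.$$

Nothing so far depends on $G$.

(4) *The OR.* Write $G$ as in (2). By Lemma 3.1, $g_q=h_{2q-1}+h_{2q}$, where each $h_k$ is almost finite-to-one and $\|h_k\|\le K+5$. Define positive functions $w_j$ on $I$ by

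$$w_{2k-1}^\alpha=\bar w_{2k-1}^\alpha+\frac{(-1)^k\kappa}{2k}h_k,\qquad w_{2k}^\alpha=\bar w_{2k}^\alpha-\frac{(-1)^k\kappa}{2k}h_k.$$

Each is a diffeomorphism applied to $h_k$, so it is almost finite-to-one. Lemma 3.3 gives $S$ with $W_{m_j}=w_j(y_{\lceil j/4\rceil})$.

The variable parts cancel in pairs in the denominator of (1), which therefore equals $D$. By (4), and because $M$ is even, the numerator is

$$\sum_{k=1}^M\Big((-1)^k\theta+\kappa h_k(y_{\lceil k/2\rceil})\Big)=\kappa G.$$

Hence $F=G$. ■

If $\|G\|>1$, it suffices to multiply $H$ by $\|G\|$. Taking the product for $T$ and the maximum for $S_0$, we obtain exact representation with product AND and an OR arbitrarily close to Zadeh OR.

If incomplete rule bases are admitted, all rules with output zero except the central one can be deleted, leaving $16r+9$ rules. Linear growth in $r$ is necessary when the rule strengths do not depend on $G$. Indeed, the strengths must then separate the points of $I^r$, and there is no continuous injection of $I^r$ into $\mathbb R^{r-1}$.

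The membership functions (5) contain Kolmogorov's inner functions. These can be moved into the AND.

***Proposition* 3.5.** For every $r$ and $\alpha$ there is a system with identical symmetric trapezoidal input fuzzy sets, a fixed continuous T-norm and $16r+8$ nonzero table entries that represents any continuous $G$ with $\|G\|\le1$ for a suitable strict T-conorm.

*Proof.* Follow the preceding proof with product AND, $t=-\log$, and all levels above $\frac12$. Choose $n'=2nr$ distinct positive numbers $c_{j,i}^\pm$ with

$$\sum_ic_{j,i}^+=t(\bar u_j),\qquad\sum_ic_{j,i}^-=t(\bar v_j).$$

For small $\eta$, the functions $c_{j,i}^\pm\mp\eta\varphi_{\lceil j/4\rceil,i}$ have disjoint ranges in $(0,\infty)$. Number these ranges from left to right by $n'+1,\dots,2n'$, and let $p_{j,i}^\pm$ be the corresponding number with the sign $\pm$.

Use the grid with $2n'$ in place of $n$, and $a_i=1/(8n')$. Give the output $m_j$ to the two rules $(p_{j,1}^\pm,\dots,p_{j,r}^\pm)$, and zero to all others. There is an even continuous $\mu$, equal to one on $[0,\frac14]$ and strictly decreasing to zero on $[\frac14,2n'+1]$, with

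$$t\big(\mu(z/4-p_{j,i}^\pm)\big)=c_{j,i}^\pm\mp\eta\varphi_{\lceil j/4\rceil,i}(z).$$

With this $\mu$, the two rules have the strengths $u_j(y_q)$ and $v_j(y_q)$, as before.

Write $\mu=\rho\circ\tilde\mu$, where $\tilde\mu$ is the trapezoid with the same top and support, and $\rho$ is an increasing homeomorphism of $[0,1]$. Now use $\tilde\mu$ and the T-norm $\rho^{-1}(\rho(u)\rho(v))$. The strengths become $\rho^{-1}(u_j(y_q))$ and $\rho^{-1}(v_j(y_q))$. Their overall maximum $u^*$ is at most $\tilde\mu(n'+\frac34)<\frac12$. Thus both $u^*$ and $\rho(u^*)$ are below $\bar w_n-\delta$.

If $s$ is the generator obtained in step (4), there is therefore a generator equal to $s\circ\rho$ on $[0,u^*]$ and to $s$ on $[\bar w_n-\delta,1]$. It gives the same memberships $W_m$. ■

We turn to question (2). Let $X$ have $L=2^\ell$ elements. Call $E\subset X\times X$ *nested* if its rows $E_x=\{y:(x,y)\in E\}$ are totally ordered by inclusion. Let $\Omega$ be a Hadamard matrix indexed by $X$; its entries are $\pm1$ and its operator norm is $\sqrt L$. The next lemma combines Lindsey's bound for rectangles with the familiar dyadic splitting of a triangle.

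***Lemma* 3.6.** If $E$ is an intersection of $J$ nested sets, then

$$\Big|\sum_{(x,y)\in E}\Omega_{xy}\Big|\le(\ell+1)^JL^{3/2}.$$

*Proof.* A *block set* is a union of rectangles $A\times B$ whose row sets are pairwise disjoint and whose column sets are pairwise disjoint. By the Cauchy–Schwarz inequality, the sum of $\Omega$ over a block set has modulus at most $\sqrt L\sum\sqrt{|A||B|}\le L^{3/2}$. Intersections of block sets are block sets. It thus suffices to split a nested set $E$ into $\ell+1$ block sets.

Order the rows increasingly and start from the cell $X\times X$. Given a cell $A\times B$, split $A$ into its lower half $A'$ and upper half $A''$. Put $B'=B\cap E_x$, where $x$ is the first element of $A''$. Then $A''\times B'$ lies in $E$, and $A'\times(B\setminus B')$ misses $E$. Continue with the cells $A'\times B'$ and $A''\times(B\setminus B')$.

The rectangles $A''\times B'$ found in one round form a block set. After $\ell$ rounds every cell has one row, so the rest of $E$ is also a block set. ■

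***Theorem* 3.7** (*Zadeh AND*). Let $r\ge2$ and $0<\beta<\frac12$. There is a Hölder function of exponent $\beta$ on $I^r$ that is not represented by any general fuzzy system with $T=\min$. This holds for all input scalars, input fuzzy sets, rule tables and T-conorms, continuous or not.

*Proof.* Choose $\beta<\gamma<\frac12$. For $\ell\ge1$, let $X_\ell$ consist of the $2^\ell$ interior points that divide $[1/(\ell+1),1/\ell]$ into equal parts. Their spacing is

$$d_\ell=\frac1{\ell(\ell+1)(2^\ell+1)}.$$

On $X_\ell\times X_\ell$, put $G=2^{-\gamma\ell}\Omega$. Distinct points of $X_\ell^2$ and $X_{\ell'}^2$, with $\ell\le\ell'$, are at least $d_\ell$ apart. The values of $G$ at them differ by at most $2\cdot2^{-\gamma\ell}=O(d_\ell^\beta)$. A real Hölder function on a subset of a metric space extends to the whole space with the same exponent (McShane, 1934). Extend $G$ to $I^2$, and let it be independent of $z_3,\dots,z_r$.

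Suppose that a system with $R$ rules represents $G$. Fix $z_3,\dots,z_r$. Every strength then has the form $\min\{b_{\underline p}(z_1),c_{\underline p}(z_2)\}$. Partition the square according to which of the inequalities $b_{\underline p}(z_1)\le c_{\underline p}(z_2)$ hold. There are at most $2^R$ regions, each an intersection of $R$ nested sets. Since $S$ is associative and commutative, on each region

$$W_m=S(B_m(z_1),C_m(z_2))$$

for suitable functions $B_m$ and $C_m$. Since $S$ is monotone, every set $\{S(B_m,C_m)^\alpha\ge\xi\}$ is nested.

The function $\max_{\underline p}\sigma_{\underline p}$ is continuous and positive, and $S\ge\max$. Hence the denominator in (1) is bounded away from zero. It follows that $F=\Phi((W_m^\alpha)_m)$ for a smooth function $\Phi$ on $[0,1]^{2M+1}$. The fundamental theorem of calculus, applied in each variable, gives a finite signed measure $\nu$ on this cube such that

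$$F=\int\prod_m\mathbf 1\{W_m^\alpha\ge\xi_m\}\,d\nu(\xi).$$

Multiply by $\Omega$, sum over $X_\ell^2$, and apply Lemma 3.6 on each region. With $\|\nu\|$ denoting total variation, we get

$$2^{(2-\gamma)\ell}=\sum_{X_\ell^2}F\,\Omega\le2^R\|\nu\|(\ell+1)^{R+2M+1}2^{3\ell/2}.$$

This is false for large $\ell$. ■

By Theorems 3.4 and 3.7, when $r\ge2$, a continuous T-norm permits the exact representation of all continuous functions if and only if it is not the minimum.

It remains to answer question (3). A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

***Theorem* 3.8** (*fixed logic*). Let $T$ and $\alpha$ be as in Theorem 3.4. For a family $\mathcal G$ of continuous functions on $I^r$, the following are equivalent.

(i) There is a countable collection of continuous T-norms and T-conorms such that each $G\in\mathcal G$ is represented by a system using operators from this collection.

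(ii) There is a modulus $\omega$ such that, for each $G\in\mathcal G$, some constant $C$ and increasing homeomorphisms $\rho_i$ of $I$ satisfy

$$|G(\underline z)-G(\underline z')|\le C\,\omega\big(\max_i|\rho_i(z_i)-\rho_i(z_i')|\big).\tag{6}$$

(iii) There are one strict T-conorm and one rule table, with $16r+24$ nonzero entries, that represent every $G\in\mathcal G$ with the given $T$ and $\alpha$. Only the input fuzzy sets and $H$ depend on $G$.

*Proof.* Clearly (iii) implies (i).

Assume (i). Let $\lambda_k$ be a common modulus of continuity of the first $k$ operators in the maximum metric, with $\lambda_k(d)\ge d$. Writing $\lambda_k^{\circ k}$ for its $k$-fold iterate, put

$$\omega_k(d)=\min\{1,\lambda_k^{\circ k}(kd)\}^{1/k},\qquad \omega=\sum_k2^{-k}\omega_k.$$

In a given system, the finitely many memberships of input $i$ are continuous functions of $z_i$ of bounded variation. Add their variation functions to $z_i$ and normalize the sum to a homeomorphism $\rho_i$ of $I$. The memberships are Lipschitz functions of $\rho_i(z_i)$.

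Each $W_m$ is a finite composition of the operators. Hence, for large $k$, every $W_m^\alpha$ has modulus $\omega_k$ in the new coordinates, whichever positive exponent the system uses. The denominator in (1) is bounded away from zero, so (6) follows.

Assume (ii). The set $\mathcal K$ of functions on $I^r$ with norm at most one and modulus $\omega$ is convex and compact. It is therefore a continuous image of the Cantor set and, by linear interpolation across the gaps, of $I$. So there is a continuous $V$ on $I^{r+1}$ whose sections $V(z_0,\cdot)$ run through $\mathcal K$. By (6), every $G\in\mathcal G$ has the form

$$G(\underline z)=C'\,V(z_0,\rho_1(z_1),\dots,\rho_r(z_r))$$

for some $z_0\in I$ and $C'>0$.

Apply (K) to $V$, obtaining $2r+3$ terms with inner functions $\varphi_{q,0},\dots,\varphi_{q,r}$. Carry out the proof of Theorem 3.4 with these outer functions, so that $M=4r+6$ and $n=8r+12$. In (5), use $\varphi_{q,i}\circ\rho_i$ for $i\ge2$ and $\varphi_{q,0}(z_0)+\varphi_{q,1}\circ\rho_1$ for $i=1$.

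These functions are increasing, and their absolute values add up to at most one. Thus one $\eta$ serves for all $z_0$ and $\rho_i$, and the resulting T-conorm does not depend on $G$. Multiplying $H$ by $C'$ gives $F=G$. This proves (iii). ■

The following consequence gives a valid form of Ying's conclusion.

***Proposition* 3.9.** Product AND and one fixed strict OR suffice to represent all Hölder functions on $I^r$. No countable collection of continuous T-norms and T-conorms suffices to represent all continuous functions.

*Proof.* Every Hölder function satisfies (6) with $\rho_i$ the identity and $\omega(d)=\sum_k2^{-k}\min\{1,d\}^{1/k}$.

For the second statement, let $\omega$ be any modulus, and choose integers $N_k$ with $\omega(2/N_k)\le k^{-2}$. There is a continuous function $G$ of $z_1$ that, for each $k$, rises from zero to $1/k$ on $N_k$ disjoint subintervals of $(1/(k+1),1/k)$. Any $\rho_1$ maps one of these to an interval of length at most $2/N_k$. Then (6) would give $1/k\le C/k^2$ for all $k$, which is impossible. ■

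## 4. *Examples*

In both examples $r=1$, $\alpha=1$ and $a_1=1/(4n)$. The input fuzzy sets are translates of the symmetric trapezoid with top $[-\frac14,\frac14]$ and support $[-\frac{13}4,\frac{13}4]$. Rule $0$ has strength one, rules $\pm1$ have strengths $\frac34\pm\frac z{12}$, and rules $\pm2$ have strengths $\frac5{12}\pm\frac z{12}$.

*Example* 1. Represent $G(z)=\sin3z/(3z)$ on $I$. For this function, Ying's formula gives 207 rules for an error of 0.2.

Take $n=1$, $f(\pm1)=6$, $f(0)=-5$ and $H=18$. Since $0.04<G\le1$ and $|G'|\le\frac32$, there is a generator with

$$s\Big(\frac34+\frac z{12}\Big)=10+z+\frac{G(z)}2\quad(z\in I),\qquad s\Big(\frac{15+e}{18-e}\Big)=20+e\quad(0.04\le e\le1).$$

As $G$ is even, $s(W_6)=20+G$, and so $W_6=(15+G)/(18-G)$. Therefore

$$F=3\,\frac{6W_6-5}{W_6+1}=G.$$

Three rules give zero error.

*Example* 2. Represent $G(z)=z\cos(1/z)$, with $G(0)=0$, on $I$.

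This function has unbounded variation. With a Lipschitz OR, such as the maximum, the probabilistic sum or the bounded sum, the output of a one-input centroid system has bounded variation. No number of rules suffices with those ORs.

However, $G^3$ has Lipschitz constant at most six. Hence there is a generator such that, for $z,e\in I$,

$$s\Big(\frac5{12}+\frac z{12}\Big)=10+7z,\qquad s\Big(\frac34+\frac z{12}\Big)=30+7z+G(z)^3,\qquad s\Big(\frac{11}{12}+\frac e{24}\Big)=40+e^3.$$

Take $n=2$, $f(1)=f(-2)=1$, $f(-1)=f(2)=-1$, $f(0)=0$ and $H=34$. As $G$ is odd, $s(W_{\pm1})=40\pm G^3$, and so $W_{\pm1}=\frac{11}{12}\pm\frac G{24}$. With five rules,

$$F=34\,\frac{G/12}{1+11/6}=G.$$

## 5. *Conclusions*

When the input scalars and the OR may be chosen, general fuzzy systems represent every continuous function exactly, and the number of rules with nonzero output grows only linearly with the number of inputs. With two or more inputs, Zadeh AND is the only continuous AND for which this fails. If the continuous logic is fixed beforehand, a family can be represented precisely when it has a common modulus of continuity, up to constants and changes of scale on the axes.

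These results concern expressive power. The complexity of the function is transferred to the generator of the OR, which is in general irregular, and the output scale $H$ may be large. We do not claim a practical saving. The results do show that a general lower bound on the number of rules, growing with the accuracy, must restrict the logic or the input scalars.

Our constructions use rules whose centers lie outside the scaled domain. We have not determined whether all continuous functions can be represented with continuous logic when the domain must fill the whole universe of discourse, that is, when $a_i=1$. Theorem 3.7 and the negative part of Proposition 3.9 hold in that case as well.
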